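# The number of states needed by maximum parsimony above mutation probability 1/5, and by maximum compatibility from 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the symmetric $r$-state model on trees with at most $n$ leaves, with mutation probabilities at most $b$ on all edges and at least $a$ on interior edges. For fixed $b\in(1/5,1)$ and fixed $a\le b$ (sufficiently small if $b<1/2$), we determine up to a constant factor the number of states beyond which maximum parsimony is consistent on all such trees. It is an explicit power of $n$, with exponent between 0 and 2, when $b<1/2$. It is $(n\log n)^2$ when $b=1/2$, and $n^{2\log_2(1/(1-b))}$ when $b>1/2$. For $b\ge1/2$ the same answer holds for maximum compatibility, and the counterexamples can have the same mutation probability on every edge.

**Key words.** Trees, maximum parsimony, maximum compatibility, long branch attraction, percolation.

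**AMS subject classifications.** 05C05, 60K35, 92D15

**Abbreviated title.** States needed for consistency

## 1 Preliminaries

A *character* $f$ assigns one of $r$ states to each leaf of a tree. Our trees are *fully resolved*, so interior vertices have degree 3. The *parsimony score* $L(f,T)$ is the least number of edges whose ends differ, over all extensions of $f$ to the vertices of $T$. If $f$ uses $|f|$ states then $L(f,T)\ge|f|-1$, and $f$ is *convex* on $T$ when equality holds. Given a sequence of characters, *maximum parsimony* (MP) chooses a tree of least total score, and *maximum compatibility* (MC) chooses a tree on which the most characters are convex.

We regard partitions of the leaves as characters, and use two standard facts (see [14]). First, a partition is convex precisely when the subtrees spanned by its classes are vertex-disjoint. Thus $L(f,T)+1$ is the least number of blocks in a convex refinement of $f$.

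Second, a *branch* consists of an edge $uv$, its *stem*, together with everything on the side of $v$. We call $u$ its *top*. The *Fitch set* $S$ of a branch [3] is $\{f(v)\}$ if $v$ is a leaf. Otherwise the two branches below $v$ have Fitch sets $S_1,S_2$, and $S$ is $S_1\cap S_2$ if this is nonempty and $S_1\cup S_2$ if not. When the top is given state $z$, the least number of changes in the branch is a constant plus $\mathbf 1[z\notin S]$.

In the $N_r$ model one vertex receives a uniformly random state. Across each edge $e$, independently, the state changes with probability $p(e)<(r-1)/r$ to a uniformly chosen different state. Write $p_+$ for the largest $p(e)$, and $p_-$ for the smallest over interior edges. A method is *consistent* on $(T,p)$ if it returns $T$ with probability tending to 1 as the number of independent characters grows. By the law of large numbers, MP or MC is consistent if $T$ has strictly the best expected score, and inconsistent if another tree has a strictly better one.

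Felsenstein [2] found four-leaf trees on which both methods are inconsistent. Larger examples appear in [7], [9], [15]. Steel [16] gave sufficient conditions valid for any number of leaves. His condition for MP requires $\sum_e p(e)<1$, and his condition for MC requires $r=2$. He asked for an extension of the latter to more states, and for a narrower gap between necessary and sufficient conditions.

Large state spaces were studied by Semple and Steel [13], who bounded the probability of a non-convex character by a birthday argument, and by Steel and Penny [17]. The limit $r\to\infty$ is the random cluster model. For that model Mossel and Steel [11] showed that the number of characters needed for reconstruction changes from logarithmic to polynomial at mutation probability $1/2$. Both methods are consistent in this limit, and hence on any fixed $(T,p)$ once $r$ is large enough. We know of no published determination of how fast $r$ must grow with the tree.

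Here we find this rate, by matching examples and sufficient conditions. We do so for MP under any bound $p_+\le b$ with $b>1/5$ (allowing a short interior edge when $b<1/2$), and for MC when $b\ge1/2$.

## 2 The number of states required for correct tree reconstruction

The $N_r$ model can be generated by percolation. Declare each edge *closed* with probability $p(e)r/(r-1)$ and *open* otherwise, and give the open clusters independent uniform states. The clusters induce a partition $\pi$ of the leaves, which is convex on $T$ and refines $f$.

A branch is *live* if an open path within it joins its top to one of its leaves. Let $\theta$ be the least probability that a branch of $T$ is live. A *cherry* is a pair of leaves with a common neighbour. If $T'\ne T$, we may repeatedly collapse common cherries of $T$ and $T'$ to single leaves. At least four leaves remain, and each stands for a branch common to both trees.

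Fix leaves $i,j$, and let $i=v_0,v_1,\dots,v_{l+1}=j$ be their path in $T$. An index $s\in\{1,\dots,l\}$ is *live* if the side branch at $v_s$ is live. In that case let $k_s$ be the first leaf of the side branch, in a fixed order, that is joined to $v_s$. The indices $0$ and $l+1$ are always live, with $k_0=i$ and $k_{l+1}=j$.

A *false link* for $i,j$ and $T'$ is a pair of consecutive live indices $1\le s<t\le l$ such that the path from $v_s$ to $v_t$ is open, and the paths $k_sk_t$ and $ij$ are disjoint in $T'$.

**Lemma 1** *Let $T'\neq T$, let $a=p_-$, and let $q$ be the probability that $\pi$ is not convex on $T'$.*

1. *We have $q\ge a\theta^4$.*
2. *For each pair $i,j$, a false link exists with probability at most $10q/(a\theta^2)$.*

*Proof:* We first make an observation. Suppose the leaves of a branch with interior top are coloured, not all alike. Then, with probability at least $a\theta^2$, the edges of the branch produce a class of $\pi$ that lies inside the branch and has two colours. Indeed, take a lowest vertex with two colours below it. Its two child branches are monochromatic, of different colours. It suffices that both are live and that the edge above the vertex is closed.

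*Part 1:* Collapse common cherries and take a cherry of what remains of $T$. It gives two common branches whose tops coincide in $T$ and differ in $T'$. Colour each other leaf by the vertex at which it attaches to the path between these tops in $T'$. At least two colours occur. If both branches are live, and the observation succeeds in the third branch at their top, then two classes have intersecting spans in $T'$. This has probability at least $a\theta^4$.

*Part 2:* Let $A_s$ be the branch with top $v_s$ containing $i$, and $B_t$ the branch with top $v_t$ containing $j$. Given $k_s,k_t$, colour the other leaves by where they attach to the path $k_sk_t$ in $T'$. For a false link, $i$ and $j$ have the same colour. Say the link has type 1 if $A_s$ is not monochromatic, type 2 if $B_t$ is not, and type 0 otherwise. In type 0, the whole of $A_s\cup B_t$ is monochromatic.

The event that $s$ is the largest index starting a link of type 1 is determined by edges outside $A_s$, as are $k_s,k_t$. Given those edges, the observation applied to $A_s$ makes $\pi$ non-convex on $T'$ with probability at least $a\theta^2$. So type 1 occurs with probability at most $q/(a\theta^2)$. The same holds for type 2.

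Let $\mu$ be the expected number of links of type 0. Let $Z$ count the quadruples $s'<s<t<t'$ of consecutive live indices such that

- the paths $v_{s'}v_s$ and $v_tv_{t'}$ are open, and the path $v_sv_t$ is not;
- $A_s\cup B_t$ is monochromatic for $k_s,k_t$.

For such a quadruple, $\{k_{s'},k_s\}$ and $\{k_t,k_{t'}\}$ lie in different classes and their paths meet in $T'$. Hence $q\ge\mathbb P(Z>0)$. Suitable indices $s',t'$ exist precisely when $A_s$ and $B_t$ are live, so independence gives $\mathbb EZ\ge a\theta^2\mu$.

Quadruples with disjoint intervals $[s',t']$ occur independently. The interval of an occurring quadruple meets those of at most seven occurring quadruples. Thus $\mathbb EZ^2\le7\,\mathbb EZ+(\mathbb EZ)^2$, and
$$q\ge\frac{\mathbb EZ}{7+\mathbb EZ}\ge\frac{a\theta^2\min(1,\mu)}8 .$$
So type 0 occurs with probability at most $8q/(a\theta^2)$. □

**Corollary 1** *On a tree with $n$ leaves, MP and MC are consistent if $r\ge 8n^2/(p_-\theta^2)$.*

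*Proof:* Fix $T'\ne T$, and put $\varepsilon=n^2/(2r)\le a\theta^2/16$. Let $\Delta$ be the advantage of $T$ over $T'$ on one character, for either method. Let $D=|\pi|-|f|$. Then $\Delta\ge-D$. Revealing the states of the classes one at a time shows that, given $\pi$,
$$\mathbb ED\le\varepsilon,\qquad \mathbb E[D(D-1)]\le\varepsilon^2 .$$
The event $D=0$ therefore contributes at least $(1-\varepsilon)q$ to $\mathbb E\Delta$, and $D\ge2$ contributes at least $-\varepsilon^2$.

Suppose $D=1$ and $\Delta<0$. For either method, $f$ is then convex on $T'$ but not on $T$. Choose leaves $i,j$ from the two classes that share a state. In $T$, the path $ij$ meets the span of a third class, and in $T'$ it does not. This third class supplies a false link for $i,j$. Two given classes share a state with probability $1/r$, so Lemma 1 gives
$$\mathbb E\Delta\ge(1-\varepsilon)q-\frac{10\varepsilon q}{a\theta^2}-\varepsilon^2\ge q\Big(\frac{15}{16}-\frac{10}{16}-\frac1{256}\Big)>0.\qquad\square$$

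**Definitions.** For $1/5<b<1$ put
$$\lambda=\begin{cases}b\Big(3+\sqrt{\dfrac{5-9b}{1-b}}\Big)&\text{if }b<1/2,\\[2mm] \dfrac1{1-b}&\text{if }b\ge1/2,\end{cases}\qquad \gamma=2\log_2\lambda,\qquad \beta=\max(1,2-\gamma).$$
Let $\Phi_b(n)=n^\gamma$ if $b\ne1/2$, and $\Phi_{1/2}(n)=(n\log n)^2$.

**Theorem 1** *For each $b\in(1/5,1)$ there are constants $c_b,C_b>0$ such that the following hold for all $n\ge4$ and $0<a\le b$.*

1. *Suppose $C_b\le r\le c_b\Phi_b(n)/a$. If $b<1/2$, suppose also that $a\le c_b$. Then MP is inconsistent on some tree with at most $n$ leaves, $p_-=a$ and $p_+=b$.*
2. *If $r\ge C_b\Phi_b(n)/a^{\beta}$, then MP is consistent on every tree with at most $n$ leaves, $p_-\ge a$ and $p_+\le b$.*

*For $b\ge1/2$ both parts also hold for MC, and when $a=b$ the tree in Part 1 has $p(e)=b$ on every edge.*

**Remark:** For fixed $a$ as in Part 1, the number of states required has order exactly $\Phi_b(n)$. Some values of the exponent follow.

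| $b$ | $\downarrow 1/5$ | $1/4$ | $1-1/\sqrt2$ | $2/5$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|---|
| $\gamma$ | $0$ | $0.59$ | $1$ | $1.71$ | $2$ | $4$ |

For $b\ge1-1/\sqrt2\approx0.293$ we have $\beta=1$, so the two parts also match in their dependence on $a$.

**Proof of Theorem 1** The letters $c,C$ denote positive constants that depend only on $b$ and may change from line to line. We first prove one claim for each range of $b$.

For $b\ge1/2$ put $\sigma_h=\sum_{j=0}^h(2(1-b))^{-j}\ge h+1$. If $h=\log_2n+O(1)$, then $4^h\sigma_h^2$ has the same order as $\Phi_b(n)$.

**Claim 1.** *Let $b\ge1/2$. A complete binary branch with $2^h$ leaves and all $p(e)=b$ is live with probability $u_h\le2/\sigma_h$. If $T$ has at most $n$ leaves, $p_+\le b$ and $r\ge Cn$, then $\theta\ge c/\sigma_{\lceil\log_2n\rceil}$.*

The inequality $u_{h+1}\le(1-b)(2u_h-u_h^2)$ gives
$$\frac1{u_{h+1}}\ge\frac1{2(1-b)}\Big(\frac1{u_h}+\frac12\Big),$$
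and the first statement follows by induction.

For the second we use a weighted second moment, as in Lyons [10]. By monotonicity, assume every edge is open with probability $y=1-br/(r-1)$. Measure the depth $d(x)$ of a leaf in a branch from the lower end of the stem, so that $\sum_x2^{-d(x)}=1$. With $h=\lceil\log_2n\rceil$, put
$$Z=\sum_{d(x)\le h}2^{-d(x)}y^{-d(x)-1}\,\mathbf 1[x\text{ is joined to the top}].$$
Then $\mathbb EZ\ge1/2$. Grouping pairs of leaves by their last common ancestor gives $\mathbb EZ^2\le y^{-1}\sum_{j\le h}(2y)^{-j}\le C\sigma_h$. Since $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$, Claim 1 follows.

For $1/5<b<1/2$ put $\omega=b/(1-b)$ and $\alpha=\gamma/2$. Here $\lambda$ is the larger root of $x^2-6bx+4b^2/(1-b)$. At $x=1$ and $x=2$ this polynomial equals $(1-2b)(1-5b)/(1-b)$ and $4(1-2b)^2/(1-b)$. So $1<\lambda<2$ and $0<\alpha<1$.

**Claim 2.** *Let $1/5<b<1/2$. There is $\tau>0$ with the following property. Suppose a branch has $k$ leaves, all $p(e)\le b$, and $t:=k^\gamma/r\le\tau$. Then its Fitch set $S$ and the state $z$ at its top satisfy*
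$$\mathbb P(z\notin S)\le\omega+Ct,\qquad \mathbb E|S|^2\le Ck^\gamma .$$
*If the branch is complete and all $p(e)=b$, then also $\mathbb E[|S|;z\notin S]\ge ck^\alpha$.*

Recursions for the distribution of Fitch sets are familiar from ancestral state reconstruction [4], [8], [12], [15]. We need one for their sizes. Write $s=|S|$, $w=\mathbb P(z\notin S)$, $N=\mathbb Es$ and $Q=\mathbb Es^2$, and form the column vectors
$$\xi=(N,\ \mathbb E[s;z\notin S]),\qquad\zeta=(Q,\ \mathbb E[s^2;z\notin S]).$$
Subscripts $1,2$ refer to the two child branches. Let $z'$ be the state at their top, let $\chi_i=\mathbf 1[z'\notin S_i]$, and let $p$ be the mutation probability of the stem.

Let $I$ be the number of states other than $z'$ in $S_1\cap S_2$. By symmetry, its mean given the $s_i$ and $\chi_i$ is at most $s_1s_2/(r-1)$. If $I=0$, then
$$\mathbf 1[z'\notin S]=\chi_1\chi_2,\qquad s=(s_1+s_2)\max(\chi_1,\chi_2)+(1-\chi_1)(1-\chi_2).$$
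If $I>0$, then $s\le I+1$ and $s^2\le s_1s_2$. Also, $\mathbb P(z\notin S\mid S,z')$ is at most $p+(1-p)\mathbf 1[z'\notin S]$, and falls short of it by at most $s/(r-1)$. Put
$$M(w,p)=\begin{pmatrix}w&1-w\\ pw&p(1-w)+(1-p)w\end{pmatrix}.$$
Taking expectations gives the following, with scalar bounds applying to both coordinates of a vector:
$$-2N/r\le w-p-(1-p)w_1w_2\le2N_1N_2/r,\tag{1}$$
$$-2(Q_1N_2+Q_2N_1+Q)/r\le\xi-M(w_2,p)\xi_1-M(w_1,p)\xi_2\le1+2N_1N_2/r,\tag{2}$$
$$\zeta-M(w_2,p)\zeta_1-M(w_1,p)\zeta_2\le2N_1N_2.\tag{3}$$

The positive matrix $M(\omega,b)$ has trace $3b$ and determinant $b^2/(1-b)$. Its largest eigenvalue is therefore $\lambda/2$, with a positive left eigenvector $\nu=(1,\nu_2)$. If $0\le y_2\le y_1$, then $\nu M(w,p)y$ is nondecreasing in $p$, and is affine in $w$ with nonnegative coefficients. Hence
$$\min(1,w/\omega)\tfrac\lambda2\,\nu y\le\nu M(w,b)y\le\max(1,w/\omega)\tfrac\lambda2\,\nu y.\tag{4}$$
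Put $\phi=\max(\lambda/2,1/\lambda)<1$. For $k_1+k_2=k$ we have $k_1^x+k_2^x\le\max(1,2^{1-x})k^x$, and so
$$\tfrac\lambda2(k_1^\alpha+k_2^\alpha)\le k^\alpha,\qquad\tfrac\lambda2(k_1^x+k_2^x)\le\phi k^x\quad(x=2\alpha,\,3\alpha).\tag{5}$$

We prove by induction that
$$w\le\omega+K_2t,\qquad\nu\xi+K_0\le K_1k^\alpha(1+K_3t),\qquad\nu\zeta\le K_4k^\gamma,$$
where $K_4$ is large and
$$K_0=\frac{2(1+\nu_2)}{\lambda-1},\quad K_1=K_0+1+\nu_2,\quad K_2=\frac{16K_1^2}{1-2b},\quad K_3=\frac{4K_2}{\omega(1-\phi)}.$$
These bounds hold when $k=1$. For small $\tau$, the inductive hypothesis gives $N_i\le\nu\xi_i\le2K_1k^\alpha$ and $2N_1N_2/r\le8K_1^2t\le1$. Since $b+(1-b)\omega^2=\omega$, inequalities (1)–(5) yield
$$\begin{aligned}w&\le\omega+(2b+K_2\tau)K_2t+8K_1^2t,\\ \nu\xi+K_0&\le\tfrac\lambda2\sum_i(\nu\xi_i+K_0)+4K_1K_2k^\alpha t/\omega\le K_1k^\alpha(1+\phi K_3t+4K_2t/\omega),\\ \nu\zeta&\le(1+K_2\tau/\omega)\phi K_4k^\gamma+8(1+\nu_2)K_1^2k^\gamma.\end{aligned}$$
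For small $\tau$ this completes the induction. The constants do not increase when $\tau$ is reduced.

For a complete branch with $k=2^h$, now index quantities by the height $j\le h$. Then $t_j=\lambda^{2j}/r$ and $\sum_j t_j\le C\tau$. Put $g_j=\max(0,1-w_j/\omega)$. We have $g_0=b$, and (1) gives $g_{j+1}\le2bg_j+Ct_j$. For small $\tau$ it follows that $g_j\le3/4$ and $\sum_j g_j\le C$. By (2) and (4),
$$\frac{\nu\xi_{j+1}}{\lambda^{j+1}}\ge(1-g_j)\frac{\nu\xi_j}{\lambda^j}-Ct_j .$$
Thus $\nu\xi_h/\lambda^h\ge\prod_j(1-g_j)-C\tau\ge c$, and so $N\ge ck^\alpha$. Finally, $\mathbb E[s;z\notin S]\ge bN-2Q/r\ge bN-C\tau$. Taking $\tau$ small proves Claim 2.

*Part 1:* We replace the two long edges of Felsenstein's tree by large branches. Let $A_1,A_2$ be complete branches with $2^h$ leaves each and all $p(e)=b$, and let $x_1,x_2$ be two further leaves. Arrange these four pieces as the quartets
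$$T=A_1x_1\,|\,A_2x_2,\qquad T'=A_1A_2\,|\,x_1x_2 .$$
Give probability $a$ to the three *middle* edges of $T$, which form the path from $x_1$ to $x_2$. Let $S_1,S_2$ be the Fitch sets of $A_1,A_2$.

Up to a common constant, each parsimony score is the least score of a four-leaf character obtained by choosing a state from each $S_i$. So the two scores differ by at most 1. Moreover, either method can favour $T$ only if $f(x_1)\ne f(x_2)$, $f(x_1)\in S_1$ and $f(x_2)\in S_2$. Hence
$$\mathbb P(f\text{ favours }T)\le3a\mu^2,\tag{6}$$
where $\mu$ is any bound on the probability that $S_i$ contains a specified state, given the state at its top.

Suppose $b<1/2$. Take the largest $h$ with $2^{h+1}+2\le n$ and $t=\lambda^{2h}/r\le\tau$. Then $t\ge c\min(1,n^\gamma/r)$. With probability at least $1/8$ the middle path has a single state $z$. Condition on this, and put $I=|S_1\cap S_2|\,\mathbf 1[z\notin S_1\cup S_2]$. If $I>0$ then MP favours $T'$. By symmetry and Claim 2,
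$$\mathbb EI=\frac{\mathbb E[|S_1|;z\notin S_1]^2}{r-1}\ge ct,\qquad\mathbb E[I(I-1)]\le\frac{(\mathbb E|S_1|^2)^2}{(r-1)(r-2)}\le Ct^2 .$$
So $\mathbb P(I>0)\ge(\mathbb EI)^2/\mathbb EI^2\ge ct$. For small $c_b$, the probability of favouring $T'$ exceeds $3a$, and (6) with $\mu=1$ gives inconsistency.

Suppose $b\ge1/2$. Take the largest $h$ with $2^{h+1}+2\le\min(n,\sqrt r)$. Call a leaf of $A_i$ *exposed* if

- its own edge and the stem of $A_i$ are closed, and
- no open path joins leaves of two different side branches of its path to the top.

Side branches of heights $j<j'$ are so joined with probability at most $u_ju_{j'}2^{j-j'}\le1/2$. By Claim 1 these probabilities have bounded sum. All the requirements are decreasing events, so Harris's inequality [5] (decreasing events in a product space are positively correlated) shows that each leaf is exposed with probability at least $c$.

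Now suppose the middle edges are open, and $y_1\in A_1$ and $y_2\in A_2$ are exposed. Then $\{y_1\}$, $\{y_2\}$ and $\{x_1,x_2\}$ are classes of $\pi$. With conditional probability at least $1/(2r)$, the first two share a state and no other classes do. In that case $f$ is convex on $T'$ but not on $T$, so both methods favour $T'$. These events are disjoint for different pairs $y_1,y_2$, whence
$$\mathbb P(f\text{ favours }T')\ge c\,4^h/r.\tag{7}$$

A state of $S_i$ must occur at a leaf of $A_i$, so we may take $\mu=u_h+2^h/r$. The bound (6) is then at most $24a/\sigma_h^2+6\cdot4^h/r^2$. The second term is less than half of (7) when $r\ge C_b$. For the first term there are two cases.

- If $n\le\sqrt r$, then $4^h\sigma_h^2\ge c\Phi_b(n)\ge c\,ar/c_b$.
- If $n>\sqrt r$, then $4^h/r\ge c$ and $\sigma_h\ge c\log r$.

For small $c_b$ and large $C_b$, the first term is less than half of (7) in both cases. This proves Part 1.

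*Part 2:* For $b\ge1/2$ the result follows, for both methods, from Corollary 1 and Claim 1.

Assume from now on that $b<1/2$. Here $r$ may be much smaller than $n^2$, so many clusters share states. We compare the signal and the error for a competitor $T'$ by measuring both against the number of places in which $T'$ differs from $T$.

A *forest* $F$ is a disjoint union of $|F|$ fully resolved trees whose leaf sets partition the leaves of $T$. Single vertices and single edges are allowed. Vertices of degree 2 are suppressed whenever a leaf is deleted or an edge is cut.

Identify some interior vertices of $F$ with distinct interior vertices of $T$. Let $\delta(T,F)$ be the least possible number of edges of $T$ that are then not edges of $F$. Let $B(F)$ be the least number of blocks in a refinement of $\pi$ whose blocks span disjoint subtrees of $F$, and put $H(F)=B(F)-|\pi|$. For a tree, $H(F)=L(\pi,F)-L(\pi,T)$.

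**Claim 3.** *Let $0<\eta<1$. Suppose the edges of $T$ are open independently, pendant edges with probability at least $\eta$, and interior edges with probability in $[1/(2-\eta),\,1-a]$. Put $\kappa=\eta^7/4$ and $\kappa'=\eta^6\kappa/20$. Then every forest satisfies*
$$\mathbb EH(F)\ge\kappa(|F|-1)+\kappa'a\,\delta(T,F).$$

Every edge is open with probability at least $\eta$. We use three facts, in which Fitch sets are computed for $\pi$.

(i) Deleting leaves does not increase $H$, and deleting a singleton class leaves $H$ unchanged.

(ii) Cutting an edge increases $H$ by 1 if the Fitch sets of its two sides meet, and by 0 otherwise.

(iii) Deleting a whole class lowers $H$ by at least 1 if the class meets two components, or if two branches hanging from its span have intersecting Fitch sets.

Fact (i) follows by restricting an optimal refinement, and (ii) from Fitch's rule. For (iii) we must show that $B$ drops by at least 2. This is clear if an optimal refinement splits the class. Otherwise all other blocks avoid its span. After the deletion, the two branches can be optimally partitioned so that blocks of a common class reach their tops, and these blocks can be joined through the vacated span.

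We use induction on the number of leaves, and then on the number of edges of $F$. Comparing a tree with a forest one cherry at a time is borrowed from algorithms for agreement forests [6].

Suppose there are at most five leaves, so that $\delta\le7$. If $|F|\ge2$, opening every edge gives $\mathbb EH\ge\eta^7(|F|-1)$. If $F$ is a tree other than $T$, closing only an edge whose split is missing from $F$ gives $\mathbb EH\ge a\eta^6$. Either bound suffices.

With six or more leaves, choose a branch of $T$ with leaf set $W$ and top $v$. Take $W$ to be a common cherry of $T$ and $F$ if there is one, and otherwise take $|W|\in\{3,4\}$. Call the at most seven edges of this branch *inner*, and let $z$ denote the class of leaves joined to $v$.

For $x\in W$, let $H_x$ be the value of $H$ after deleting $W\setminus\{x\}$ and placing $x$ in $z$. Let $H_\emptyset$ be its value after deleting $W$. These variables do not depend on the inner edges. Choose $x^*\in W$ minimizing $\mathbb EH_x$, and delete $W\setminus\{x^*\}$ from $T,F$ to obtain $T^\circ,F^\circ$.

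Declare the edge at $x^*$ in $T^\circ$ open when the original branch is live. This has probability at least $\eta$, because $(2\eta-\eta^2)/(2-\eta)=\eta$. So the inductive hypothesis applies to $T^\circ,F^\circ$.

For each configuration $\iota$ of the inner edges, choose any leaf $x(\iota)\in W$ that it joins to $v$, or put $x(\iota)=\emptyset$ if there is none. The choice of $x^*$ gives
$$G:=\mathbb EH(F)-\mathbb EH(F^\circ)\ge\sum_\iota\mathbb P(\iota)\,\mathbb E[H(F)-H_{x(\iota)}\mid\iota],\tag{8}$$
and every term is nonnegative by (i).

If $W$ is a common cherry, then $|F|=|F^\circ|$ and $\delta(T,F)\le\delta(T^\circ,F^\circ)$, so we are done. Otherwise, at most seven edges of $T$ are missing from $T^\circ$, and at most three edges of $F^\circ$ are missing from $F$. Thus $\delta(T,F)\le\delta(T^\circ,F^\circ)+10$, and it suffices to have
$$G\ge\kappa(|F|-|F^\circ|)+a\eta^6\kappa/2.\tag{9}$$
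Let $\iota_1$ be the configuration in which only the stem is closed. There are three cases.

*Case 1: $|F^\circ|<|F|$.* Some component lies in $W\setminus\{x^*\}$. When all inner edges are open, $H(F)\ge H_{x^*}+1$. So $G\ge4\kappa$, and (9) holds because $|F|-|F^\circ|\le3$.

*Case 2: $|F^\circ|=|F|$ and $W$ meets two components.* By (iii), the configuration $\iota_1$ gives $G\ge a\eta^6$, and (9) holds.

*Case 3: $W$ lies in one component.* Let $\mathcal A$ be the event that two branches hanging from the span of $W$ in $F$ have intersecting Fitch sets. By (iii), $\iota_1$ contributes at least $a\eta^6\mathbb P(\mathcal A)$ to (8).

Choose a cherry $\{x,y\}\subset W$ of $T$ and a third leaf $x'\in W$. At least two branches hang from the path $xy$ in $F$. Let $U'$ be the one containing $x'$, and let $U$ be another. Let $\mathcal B$ be the sure event if $U$ meets $W$, and otherwise the event that the Fitch set of $U$ contains $z$. Neither $\mathcal A$ nor $\mathcal B$ depends on the inner edges.

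Let $\iota_2$ close only the edge above $\{x,y\}$. Then $\{x,y\}$ is a class, and the rest of $W$ lies in $z$. Outside $\mathcal A$, the only nonempty intersection that can arise in combining these remaining leaves with the hanging Fitch sets is $\{z\}$. So on $\mathcal B\setminus\mathcal A$ the Fitch sets of $U$ and $U'$ both contain $z$, and (i) and (iii) give $H(F)\ge H_{x'}+1$. Hence $G\ge a\eta^6\mathbb P(\mathcal A\cup\mathcal B)$. This proves (9) unless $\mathbb P(\mathcal A\cup\mathcal B)<\kappa/2$.

In that remaining situation $U$ does not meet $W$. The Fitch set on the other side of its stem can contain only $z$, classes inside $W$, and members of the other hanging Fitch sets. By (ii), cutting this stem raises $\mathbb EH$ by less than $\kappa/2$. The cut adds a component and lowers $\delta$ by at most 2. Induction on the number of edges now gives
$$\mathbb EH(F)\ge\kappa|F|+\kappa'a(\delta(T,F)-2)-\kappa/2 .$$
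Since $2\kappa'\le\kappa/2$, this proves Claim 3.

We return to the $N_r$ model, with $r\ge C_bn^\gamma/a^\beta$. Fix $T'\ne T$. We reduce common subtrees and then common chains, adapting the two reductions of Allen and Steel [1].

*Common subtrees.* Collapse all common cherries, keeping the names $T,T'$. Each leaf $x$ now stands for a branch with $n_x$ leaves and Fitch set $S_x$, where $\sum_x n_x\le n$. For a tree $U$ on some of these leaves, let $\ell(U)$ be the least parsimony score obtainable by choosing a state from each $S_x$. We must prove that $\mathbb E[\ell(T')-\ell(T)]>0$.

Call the edge at $x$ open if $S_x$ contains the state of the neighbour of $x$ in $T$. Call all other members of $S_x$ *stray*. Interior edges keep their percolation status, and $\pi$ now denotes the resulting partition of the new leaves.

By symmetry, the pairs (status at $x$, $|S_x|$) are independent of one another and of the interior edges. Let $\mathcal D$ record all statuses and sizes. Given $\mathcal D$, the interior clusters have independent uniform states. Given these states too, the stray sets are independent uniform subsets, of known sizes, of the other $r-1$ states.

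By Claim 2, the hypothesis of Claim 3 holds for some $\eta=\eta(b)$ when $C_b$ is large. With $m=\delta(T,T')\ge1$, we obtain
$$\mathbb EH(T')\ge c\,am.\tag{10}$$

*Common chains.* Identify the vertices of $T$ and $T'$ so that all but $m$ edges of $T$ are shared. An interior vertex is *regular* if its three edges are shared and it has exactly one leaf neighbour.

At most $2m$ interior vertices meet an unshared edge, and these include all those with two leaf neighbours. Fewer interior vertices have no leaf neighbour than have two. Thus at most $4m$ interior vertices are not regular, and the regular vertices form at most $4m$ paths, which we call *chains*.

Divide each chain into consecutive triples of vertices, with at most two vertices left over. A triple is *good* if its three pendant edges and two internal edges are open. These events are independent, each with probability at least $\eta^5$. Drop the leaves of every triple that has a good triple somewhere on each side of it in its chain, and let $Y$ be the set of leaves retained.

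The event $x\in Y$ is independent of $|S_x|$. The $j$th of $J$ triples is retained with probability at most $(1-\eta^5)^{j-1}+(1-\eta^5)^{J-j}$. Hence $\sum_x\mathbb P(x\in Y)^{1/2}\le Cm$. Put $\rho=r^{-1/2}\sum_{x\in Y}|S_x|$. Claim 2 and the inequalities of Minkowski and Hölder give
$$(\mathbb E\rho^2)^{1/2}\le Cr^{-1/2}\sum_x\mathbb P(x\in Y)^{1/2}n_x^\alpha\le Cr^{-1/2}m^{1-\alpha}n^\alpha.\tag{11}$$

Call a good triple *clean* if its three stray sets are pairwise disjoint. If a clean triple has state $z$, any assignment of states can be changed, at no extra cost, to give $z$ to its three vertices and three leaves. Indeed, the new cost on its seven edges is the number of its two outside neighbours that are not in state $z$. If at most one leaf had state $z$, the leaves had three different states and the old cost was at least 2. If two leaves had state $z$, they are joined to the two outside neighbours by edge-disjoint paths, so again the old cost was at least the new one.

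Suppose all retained good triples are clean, and fix their states in this way. The part of a chain between its first and last good triples then contributes equally to both trees, both before and after its leaves are dropped. Writing $T|Y$ for the restriction to $Y$, we obtain
$$\ell(T')-\ell(T)=\ell(T'|Y)-\ell(T|Y).\tag{12}$$
The same argument for $\pi$, which has no stray states, always gives
$$H(T')=L(\pi,T'|Y)-L(\pi,T|Y).\tag{13}$$

Removing the stray states of a good triple changes each score by at most 3. So in general (12) fails by at most 12 for each retained good triple that is not clean. Given $\mathcal D$, a good triple whose sets have total size $s$ is unclean with probability at most $\min(1,s^2/r)$. The expected error in (12), given $\mathcal D$, is therefore at most $12\min(\rho,\rho^2)$.

*The reduced trees.* Choosing the state of its cluster at each leaf with an open edge shows that
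$$\ell(T|Y)\le L(\pi,T|Y).\tag{14}$$

For $T'|Y$, give each leaf $x$ weight $|S_x|$ and root the tree on an edge. Repeatedly detach a minimal rooted subtree of weight at least $\sqrt r$. This makes at most $\rho$ cuts, and none if $\rho<1$. Each resulting piece is a single leaf or has weight below $2\sqrt r$.

Call $x$ *spoiled* if $S_x$ meets $S_y$ for some $y$ in the same piece but in a different class of $\pi$. Given $\mathcal D$, two such sets meet with probability at most $|S_x||S_y|/(r-1)$. This is because either the neighbours of $x,y$ in $T$ lie in different clusters, or one of the two pendant edges is closed and only stray states can be shared. So the expected number of spoiled leaves is at most $\min(4\rho,2\rho^2)$.

Take an assignment attaining $\ell(T'|Y)$. Within each piece, replace each state by the class of the unspoiled leaves that carry it, or by an arbitrary class if there are none. Then give each spoiled leaf its own class. The result extends $\pi$, with at most one extra change for each cut and each spoiled leaf. Therefore
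$$\mathbb E[\ell(T'|Y)\mid\mathcal D]\ge L(\pi,T'|Y)-5\min(\rho,\rho^2).\tag{15}$$

Combining (10) with (12)–(15) gives
$$\mathbb E[\ell(T')-\ell(T)]\ge c\,am-17\,\mathbb E\min(\rho,\rho^2).$$
We have $1\le2/\beta\le2$ and $2(1-\alpha)/\beta\le1$. So (11) gives
$$\mathbb E\min(\rho,\rho^2)\le\mathbb E\rho^{2/\beta}\le(\mathbb E\rho^2)^{1/\beta}\le Cm\,(n^\gamma/r)^{1/\beta}\le C\,C_b^{-1/\beta}am .$$
For large $C_b$ the expected difference is positive for every $T'\ne T$, which proves Part 2. □

## 3 Remarks

For $b>1/2$ both methods can fail on data that are almost free of homoplasy. Take $p(e)=3/4$ on every edge and let $r$ be a small multiple of $n^4$. A character then fails to be convex on the true tree with probability $O(n^{-2})$. Nevertheless, Theorem 1(1) gives a tree with at most $n$ leaves on which neither method is consistent.

Steel [16] showed that, for two states, a small common value of $p(e)$ makes MC consistent on trees of every size. Theorem 1(1) limits any extension of this to more states. For every large $r$, a given common value $b\ge1/2$ fails on some tree, for MC and for MP.

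The two formulas for $\gamma$ have a common explanation. In the example, the misleading signal has order $(\mathbb E|S|)^2/r$, while the correct signal has order at most $a\theta^2$. Below $1/2$, $\theta$ stays bounded away from zero, and the exponent records the growth of Fitch sets. From $1/2$ onward these sets have linear size, and the further growth comes from the decay of $\theta$. Comparing the total probability of homoplasy with the weakest signal, as in Lemma 1(1), would give only $r\ge Cn^2/(a\theta^4)$. Lemma 1(2) is what yields the correct power of $\theta$.

Three questions remain open here.

- For $1/5<b<1-1/\sqrt2$, we have placed the dependence on $a$ only between $a^{-1}$ and $a^{-(2-\gamma)}$.
- For $b<1/2$ our example needs a short interior edge, so it does not settle the case of equal mutation probabilities.
- We have not determined the number of states that MC needs when $b<1/2$.

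## References

[1] B.L. ALLEN and M. STEEL, *Subtree transfer operations and their induced metrics on evolutionary trees*, Ann. Comb., 5 (2001), pp. 1–15.

[2] J. FELSENSTEIN, *Cases in which parsimony or compatibility methods will be positively misleading*, Syst. Zool., 27 (1978), pp. 401–410.

[3] W.M. FITCH, *Toward defining the course of evolution: minimum change for a specific tree topology*, Syst. Zool., 20 (1971), pp. 406–416.

[4] O. GASCUEL and M. STEEL, *Inferring ancestral sequences in taxon-rich phylogenies*, Math. Biosci., 227 (2010), pp. 125–135.

[5] T.E. HARRIS, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc., 56 (1960), pp. 13–20.

[6] J. HEIN, T. JIANG, L. WANG and K. ZHANG, *On the complexity of comparing evolutionary trees*, Discrete Appl. Math., 71 (1996), pp. 153–169.

[7] M.D. HENDY and D. PENNY, *A framework for the quantitative study of evolutionary trees*, Syst. Zool., 38 (1989), pp. 297–309.

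[8] L. HERBST, T. LI and M. STEEL, *Quantifying the accuracy of ancestral state prediction in a phylogenetic tree under maximum parsimony*, arXiv:1805.00548, 2018.

[9] J. KIM, *General inconsistency conditions for maximum parsimony: effects of branch lengths and increasing numbers of taxa*, Syst. Biol., 45 (1996), pp. 363–374.

[10] R. LYONS, *Random walks, capacity and percolation on trees*, Ann. Probab., 20 (1992), pp. 2043–2088.

[11] E. MOSSEL and M. STEEL, *A phase transition for a random cluster model on phylogenetic trees*, Math. Biosci., 187 (2004), pp. 189–203.

[12] S. ROCH and K.-C. WANG, *Sufficient condition for root reconstruction by parsimony on binary trees with general weights*, Electron. Commun. Probab., 26 (2021), pp. 1–13.

[13] C. SEMPLE and M. STEEL, *Tree reconstruction from multi-state characters*, Adv. Appl. Math., 28 (2002), pp. 169–184.

[14] C. SEMPLE and M. STEEL, *Phylogenetics*, Oxford Univ. Press, 2003.

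[15] M.A. STEEL, *Distributions on bicoloured evolutionary trees*, PhD thesis, Massey University, 1989.

[16] M. STEEL, *Sufficient conditions for two tree reconstruction techniques to succeed on sufficiently long sequences*, manuscript, 1998; published in SIAM J. Discrete Math., 14, pp. 36–48.

[17] M. STEEL and D. PENNY, *Maximum parsimony and the phylogenetic information in multistate characters*, in Parsimony, Phylogeny, and Genomics, V.A. Albert, ed., Oxford Univ. Press, 2005, pp. 163–178.
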